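# Worst-Case Limits of Successive Pseudo-Convex Approximation over All Approximate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive pseudo-convex approximation algorithm of Yang and Pesavento leaves the approximate function almost entirely to the designer. We determine how far this freedom can lower the worst-case number of iterations on smooth nonconvex problems. The initial point is prescribed, and the approximate function may be chosen with complete knowledge of the problem.

Over general convex sets, the best stationarity residual that can be guaranteed within $T$ iterations is exactly $\sqrt{L\Delta/(2T)}$, where $L$ is the Lipschitz constant of the gradient and $\Delta$ is the initial gap. On a $K$-dimensional box, some approximate function reaches any given accuracy within $2\cdot3^K+1$ iterations with exact line search. The base 3 is optimal: under the stepsize rules of the framework, $3^{K-O(\log K)}$ iterations can be necessary even when the stationary point is unique.

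Exponential behavior also occurs in energy efficiency maximization. We construct $K$-user networks, with exponentially spread gains and a unique stationary point, on which every approximate function under these rules stays below a fraction $2^{-K}$ of the optimum for $2^{K/6}$ iterations.

**Index Terms.** Descent direction method, energy efficiency, exact line search, iteration complexity, lower bound, successive convex approximation.

## I. Introduction

This paper is about the number of iterations needed to approach a stationary point of

$$
\text{minimize } f(x)\quad\text{subject to } x\in\mathcal X, \tag{1}
$$

where $\mathcal X$ is a closed convex subset of a Euclidean space, and $f$ is continuously differentiable, possibly nonconvex, and attains its minimum on $\mathcal X$.

Successive approximation methods minimize a simpler function $\tilde f(\cdot\,;x^t)$ and then move from $x^t$ toward its minimizer. The schemes in [2], [3] require $\tilde f$ to be strongly convex. Yang and Pesavento [1] ask only for pseudo-convexity and select the stepsize by a line search. The aim is to retain enough of the structure of $f$ to converge faster than gradient methods. Their convergence theorem gives no rate, which raises the question of what the *best* approximate function can achieve.

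The existing lower bounds leave this question open for two reasons. Firstly, oracle lower bounds such as [4] hide the objective from the algorithm, whereas $\tilde f$ is designed from the formula for $f$. Slow examples such as [5] treat particular methods. Hardness results for power control [6] and for stationary points of quadratic programs [7] are conditional, and they bound total work rather than iterations.

Secondly, the closest unconditional bounds restrict the allowed moves. Disser and Mosis [8] show that the active-set method needs $2^K-1$ iterations under every pivot rule for a polynomial of degree $K$ on the $K$-cube. Bach, Disser, Huiberts and Mosis [9] obtain the same count for quadratic and almost linear objectives, on a polytope that projects onto a polygonal parabola. Similar results hold for single flips in Max-Cut [10], [11]. In all these examples the iterates follow edges. The algorithm of [1] can change every variable at once, cross the interior, and pass over barriers of $f$ in its line search.

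We make the following contributions.

1) For general convex sets and Lipschitz gradients, we find the worst-case residual of the best approximate function exactly, for every number of iterations. It improves on the elementary guarantee of gradient projection by only a factor of four.

2) For polytopes and exact line search, we prove an upper bound in terms of the number of faces, independent of the accuracy. For boxes we match it up to a polynomial factor. The growth rate is $3^K$, the number of faces, which exceeds the number of vertices.

3) We prove an exponential lower bound for the energy efficiency problem of [1, Sec. IV-B]. It holds for all approximate functions and all three stepsize rules of [1], on instances whose only stationary point is the global optimum.

Sec. II fixes the class of algorithms. Sec. III states the general bounds, Sec. IV treats energy efficiency, and Sec. V concludes. The proofs are in the appendices.

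*Notation:* $\|\cdot\|$ is the Euclidean norm, $[x,y]$ is a line segment, and $[x]_{\mathcal X}$ is the projection onto $\mathcal X$. The faces of a polyhedron are taken to be nonempty and to include the polyhedron itself.

## II. Preliminaries on Approximate Functions and Descent Sequences

**The algorithm.** Algorithm 1 of [1] generates

$$
\mathbb Bx^t\in\arg\min_{x\in\mathcal X}\tilde f(x;x^t),\qquad x^{t+1}=x^t+\gamma^t(\mathbb Bx^t-x^t). \tag{2}
$$

We call $\tilde f$ *admissible* if it satisfies Assumptions (A1)–(A5) of [1]:

- $\tilde f(x;y)$ is pseudo-convex and continuously differentiable in $x$, and continuous in $y$;
- $\nabla_x\tilde f(y;y)=\nabla f(y)$;
- the points $\mathbb Bx^t$ exist and are bounded along convergent subsequences of $\{x^t\}$.

**Stepsize rules.** Put $d^t=\mathbb Bx^t-x^t$. The exact line search minimizes $f(x^t+\gamma d^t)$ over $\gamma\in[0,1]$. The successive line search, with parameters $\alpha,\beta\in(0,1)$, takes the largest $\gamma\in\{1,\beta,\beta^2,\dots\}$ such that $f(x^t+\gamma d^t)\le f(x^t)+\alpha\gamma\nabla f(x^t)^\top d^t$. The unit stepsize is used when $\tilde f(\cdot\,;x^t)$ is an upper bound of $f$ that is tight at $x^t$.

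**Descent sequences.** Our lower bounds use only two properties of a sequence in $\mathcal X$:

(D1) $\nabla f(x^t)^\top(x^{t+1}-x^t)\le0$ for all $t$;

(D2) $f(x^t)\le f(x^0)$ for all $t$.

Iteration (2) satisfies (D1) for arbitrary $\gamma^t\in[0,1]$. Indeed, a pseudo-convex function is quasi-convex, so $\tilde f(\cdot\,;x^t)\le\tilde f(x^t;x^t)$ on $[x^t,\mathbb Bx^t]$, and we may differentiate at $x^t$. Applied to each block, this argument also covers the Jacobi and energy efficiency algorithms of [1]. Each of the three stepsize rules gives (D2).

**Stationarity residual.** Let $e(x)$ be the smallest $\varepsilon\ge0$ such that

$$
\nabla f(x)^\top(z-x)\ge-\varepsilon\|z-x\|\quad\text{for all }z\in\mathcal X.
$$

This is the distance from $-\nabla f(x)$ to the normal cone at $x$. It vanishes exactly at the stationary points. It is lower semicontinuous, so it has a positive lower bound on any compact set without stationary points.

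**Regular steps.** For $x,y\in\mathcal X$, we call the step $x\to y$ *regular* if $\nabla f(x)^\top(y-x)<0$ and $y$ is the unique minimizer of $f$ on $[x,y]$.

**Proposition 1 (Realization of regular steps).** *For every finite sequence of regular steps $x^0\to\dots\to x^T$, there is an admissible $\tilde f$, quadratic and strongly convex in its first argument, with $\mathbb Bx^t=x^{t+1}$ for $t<T$. Hence (2) with exact line search generates this sequence.*

*Proof:* Given in Appendix A. ∎

**Gradient projection.** Suppose that $\nabla f$ is $L$-Lipschitz on $\mathcal X$ and that $x$ is not stationary. Put $x^+=[x-\nabla f(x)/L]_{\mathcal X}$ and $d=x^+-x$. Then $(\nabla f(x)+Ld)^\top(z-x^+)\ge0$ for all $z\in\mathcal X$. This gives $e(x^+)\le2L\|d\|$ and $\nabla f(x+\gamma d)^\top d\le-(1-\gamma)L\|d\|^2$ for $\gamma\in[0,1]$. Thus $x\to x^+$ is regular and

$$
f(x)-f(x^+)\ge\frac L2\|d\|^2\ge\frac{e(x^+)^2}{8L}. \tag{3}
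$$

## III. The Complexity of the Best Approximate Function

### A. General Convex Sets

An *$(L,\Delta)$-problem* is an instance of (1), together with a point $x^0\in\mathcal X$, such that $\nabla f$ is $L$-Lipschitz on $\mathcal X$ and $f(x^0)-\min_{\mathcal X}f\le\Delta$.

**Theorem 2 (Exact worst-case residual).** *Let $L,\Delta>0$, let $T\ge1$ be an integer, and put $\varepsilon_T=\sqrt{L\Delta/(2T)}$.*

*(i) For every $\varepsilon>\varepsilon_T$ and every $(L,\Delta)$-problem, some admissible $\tilde f$ gives $e(x^t)\le\varepsilon$ for some $t\le T$. This holds for the exact line search and for the successive line search with $\alpha\le1/2$.*

*(ii) For every $0<\varepsilon<\varepsilon_T$, there is an $(L,\Delta)$-problem, with $\mathcal X\subset\mathbb R^2$ compact and $f$ concave quadratic, on which every sequence from $x^0$ satisfying (D1) has $e(x^t)>\varepsilon$ for all $t\le T$.*

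*Proof:* Given in Appendix B. ∎

**On the gain over gradient projection.** By (3), gradient projection reaches the residual $\sqrt{8L\Delta/T}=4\varepsilon_T$ within $T$ iterations. No design of $\tilde f$ improves this guarantee by more than a factor of four. Since part (ii) does not use (D2), neither does any other choice of stepsizes in $[0,1]$.

**On the proofs.** Part (i) uses the distance penalty from Ekeland's variational principle [12]. The example in part (ii) is a smooth counterpart of the parabola in [9]. We bound the sum of the squared horizontal steps, which also controls iterates that leave the boundary.

### B. Polyhedra and Boxes

On a polyhedron the dependence on the accuracy disappears.

**Theorem 3 (Upper bound by the number of faces).** *Let $\mathcal X$ be a polyhedron with $\Phi$ faces. Suppose that $\nabla f$ is Lipschitz on $\mathcal X$ and that $\{x\in\mathcal X:f(x)\le f(x^0)\}$ is bounded. For every $\varepsilon>0$, some admissible $\tilde f$ with exact line search gives $e(x^t)\le\varepsilon$ for some $t\le2\Phi+1$.*

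*Proof:* Given in Appendix C. ∎

Without constraints, $\Phi=1$ and three iterations suffice. The obstruction to fast convergence therefore comes from the boundary of $\mathcal X$. A box has $3^K$ faces, and this count is nearly attained.

**Theorem 4 (Lower bound on the box).** *There is an absolute constant $C$ such that, for all sufficiently large $K$, there are a $C^\infty$ function $f$ on $\mathcal X=[0,1]^K$, a point $x^0$ and an $\varepsilon>0$ with the following properties. Problem (1) has exactly one stationary point. Every sequence from $x^0$ satisfying (D1)–(D2) has $e(x^t)>\varepsilon$ for all $t\le3^K/K^C$.*

*Proof:* Given in Appendix D. ∎

**On the upper bounds.** The approximate functions in Theorems 2(i) and 3 depend on the problem, the initial point and the accuracy. They are obtained by global optimization and are not meant for computation. They show that the lower bounds cannot be raised in Theorem 2, or by more than a polynomial factor in Theorem 4.

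## IV. Application to Energy Efficiency Maximization

We now show that exponential behavior does not require an arbitrary smooth objective. The problem in [1, Sec. IV-B] is to maximize

$$
\mathrm{EE}(p)=\frac1{P_c+\sum_kp_k}\sum_{k=1}^K\log\Big(1+\frac{w_{kk}p_k}{\sigma_k^2+\phi_kp_k+\sum_{j\ne k}w_{kj}p_j}\Big) \tag{4}
$$

over $\underline p\le p\le\overline p$, where $P_c,\sigma_k^2,\phi_k,w_{kj}$ are positive constants. We apply the preceding definitions to $f=-\mathrm{EE}$.

**Theorem 5 (Exponentially long plateau).** *Let $K=6m+3$ with $m\ge2$. There are an instance of (4) and an initial point $p^0$ such that:*

*(i) all data are rational numbers with $O(K)$ bits, and two of the users have fixed powers;*

*(ii) the global maximizer $p^\star$ is the only stationary point;*

*(iii) every sequence from $p^0$ satisfying (D1)–(D2) has*

$$
\mathrm{EE}(p^t)\le2^{-K}\,\mathrm{EE}(p^\star)\quad\text{for all }t\le2^{K/6}.
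$$

*Proof:* Given in Appendix F. ∎

On these instances, any algorithm whose limit points are stationary converges to the global optimum. Nevertheless, no approximate function gets close to it in polynomially many iterations. Together with Theorem 3, this shows that the best approximate function with exact line search needs $2^{\Theta(K)}$ iterations for (4) in the worst case.

**The construction.** We couple $m$ counters so that one sweep of a counter forces two sweeps of the next. Recursions of this kind are familiar from local search [10], [11], and each counter is stored in a unary code as in [13]. Here the coupling must also withstand fractional and simultaneous moves, and it must create no additional stationary point.

Let $n=6m$. Split $x\in[0,1]^n$ into blocks $x_1,\dots,x_m\in[0,1]^6$, and let $s_i$ be the sum of the entries of $x_i$. For $y\in[0,1]^6$ put

$$
V(y)=\sum_{j<k}(1-y_j)y_k,\quad A(y)=1-y_1+y_6,\quad B(y)=y_3-y_4,\quad C(y)=1-2y_2+2y_5.
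$$

With $\delta=8^{-n}$ and $\delta_i=100^{-i}\delta$, define

$$
\begin{aligned}
G(x)&=20\sum_{i=1}^mV(x_i)+\sum_{i=2}^m\big[A(x_{i-1})s_i+B(x_{i-1})(6-s_i)\big],\\
D(x)&=-\delta_1s_1+\sum_{i=2}^m\delta_iC(x_{i-1})s_i.
\end{aligned}
$$

The penalty $G$ enforces the coupling, and the small term $D$ drives the counters. One more variable $\xi\in[0,M^2]$, where $M\ge100$, yields a large gain once the first counter has finished. Put

$$
\kappa(s)=\frac{M(22-4s)}{M+24-4s},\qquad h(\xi)=\frac{\xi^2}{1+\xi/M}.
$$

**Proposition 6 (Coupled counters).** *Let $E$ be continuously differentiable with $E(0,0)=0$ and $\|\nabla E\|_\infty\le\delta_m/4$. On $[0,1]^n\times[0,M^2]$ consider*

$$
F(x,\xi)=G(x)+D(x)+\xi\kappa(s_1)-h(\xi)+E(x,\xi). \tag{5}
$$

*(i) The problem of minimizing $F$ has exactly one stationary point.*

*(ii) Every sequence from $(0,0)$ satisfying (D1)–(D2) for $F$ has $\xi^t\le1/4$ for all $t\le6\cdot2^{m-2}$.*

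*Proof:* Given in Appendix E. ∎

The term $E$ absorbs the error made when (5) is represented by a network.

**On the instances.** The networks have very low signal-to-noise ratios and gains that span an exponential range. They rule out a polynomial worst-case iteration bound for the model (4), but say nothing about typical channels or random initial points.

## V. Concluding Remarks

We have measured what the choice of approximate function can achieve in the worst case. On general convex sets it gains only a constant factor over gradient projection. On boxes with exact line search it removes the dependence on the accuracy, but the number of iterations can be nearly as large as the number of faces. For energy efficiency maximization we have located the base of the exponential only between $2^{1/6}$ and $3$. Theorems 4 and 5 use (D2), so they do not cover stepsizes that let the objective become worse than its initial value.

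## Appendix A: Proof of Proposition 1

For $t<T$ put $d=x^{t+1}-x^t$, $g=\nabla f(x^t)$ and

$$
H_t=I-\frac{dd^\top}{\|d\|^2}+\frac{gg^\top}{-g^\top d}.
$$

Since $g^\top d<0$, the matrix $H_t$ is positive definite, and $H_td=-g$.

The points $x^t$ are distinct because $f$ strictly decreases. Choose continuous functions $\chi_t$ with values in $[0,1]$, disjoint supports and $\chi_t(x^t)=1$. Set $H(y)=I+\sum_t\chi_t(y)(H_t-I)$ and

$$
\tilde f(x;y)=\nabla f(y)^\top(x-y)+\tfrac12(x-y)^\top H(y)(x-y).
$$

The matrix $H(y)$ is continuous and uniformly positive definite, so $\tilde f$ is admissible. The unconstrained minimizer of $\tilde f(\cdot\,;x^t)$ is the feasible point $x^{t+1}$. By regularity, the exact line search returns $\gamma^t=1$. ∎

## Appendix B: Proof of Theorem 2

(i) Since $\varepsilon>\varepsilon_T$, we can choose $r$ with $\Delta/(T\varepsilon)<r<2\varepsilon/L$. Given $x$ with $e(x)>\varepsilon$, take

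$$
y\in\arg\min\{f(z)+\varepsilon\|z-x\|:\ z\in\mathcal X,\ \|z-x\|\le r\},
$$

and put $\ell=\|y-x\|$. The penalized function decreases along some feasible direction at $x$. Hence $\ell>0$ and $f(y)\le f(x)-\varepsilon\ell$. By smoothness,

$$
\nabla f(x)^\top(y-x)\le f(y)-f(x)+L\ell^2/2\le-\varepsilon\ell+L\ell^2/2<0.
$$

Every other point $z$ of $[x,y]$ satisfies $f(z)\ge f(y)+\varepsilon(\ell-\|z-x\|)>f(y)$. Thus $x\to y$ is regular. Moreover,

$$
\nabla f(x)^\top(y-x)\ge f(y)-f(x)-L\ell^2/2\ge2(f(y)-f(x)),
$$

so the successive line search with $\alpha\le1/2$ accepts the full step.

If $\ell<r$, then $y$ is a local minimizer of the penalized function on $\mathcal X$, which gives $e(y)\le\varepsilon$. If $\ell=r$, then $f$ decreases by at least $\varepsilon r>\Delta/T$, and this cannot happen $T$ times. At most $T$ such steps therefore reach $e\le\varepsilon$, and Proposition 1 supplies $\tilde f$.

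(ii) Fix $\sigma\in(\varepsilon,\varepsilon_T)$. For a large $M$ let

$$
f(u,v)=Mv-\frac L2u^2,\qquad
\mathcal X=\Big\{(u,v):|u|\le\frac\Delta\sigma,\ \ \frac{Lu^2/2-\sigma u}{M}\le v\le1\Big\},
$$

and let $x^0=(0,0)$. We take $M$ large enough that the parabolic arc lies strictly below $v=1$. On $\mathcal X$ we have $f\ge-\sigma u\ge-\Delta$, so this is an $(L,\Delta)$-problem.

The quadratic expansion of $f$ and (D1) give

$$
f(x^{t+1})\le f(x^t)-\frac L2(u^{t+1}-u^t)^2.
$$

Hence $\sum_t(u^{t+1}-u^t)^2\le2\Delta/L$. By the Cauchy–Schwarz inequality, for $t\le T$,

$$
|u^t|\le\sqrt{2T\Delta/L}=\Delta/\varepsilon_T<\Delta/\sigma.
$$

It remains to bound $e$ at the feasible points with $|u|<\Delta/\sigma$. Above the arc, the direction $(0,-1)$ is feasible, so $e\ge M$. On the arc, $f=-\sigma u$. Letting $z$ approach the point along the arc from the right gives

$$
e(u,v)\ge\frac{\sigma}{\sqrt{1+(Lu-\sigma)^2/M^2}}.
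$$

For large $M$, both bounds exceed $\varepsilon$ uniformly in $u$. ∎

## Appendix C: Proof of Theorem 3

We use one observation twice. If $z\in\mathcal X$ and $\nabla f(x)^\top(z-x)<0$, then one regular step from $x$ reaches a value at most $f(z)$. It suffices to take the minimizer of $f$ on $[x,z]$ that is nearest to $x$.

Let $L>0$ be a Lipschitz constant of $\nabla f$ and put $\eta=\varepsilon^2/(8L)$. For $x$ in the initial sublevel set, let $\mathcal F(x)$ be the set of faces $S$ with $\inf_Sf<f(x)-\eta$. By compactness, $f$ has a minimizer $z_S$ on each such face.

If $x$ is stationary, we stop. If $f(x^+)\ge f(x)-\eta$, then $e(x^+)\le\varepsilon$ by (3), and one regular step finishes. Otherwise, we claim that at most two regular steps lead either to a stationary point or to a point $x'$ with

$$
f(x')\le f(z_S)+\eta\quad\text{for some }S\in\mathcal F(x). \tag{6}
$$

Inequality (6) implies $\mathcal F(x')\subsetneq\mathcal F(x)$, so it occurs at most $\Phi$ times. Once $\mathcal F(x)$ is empty, we have $f(x^+)\ge f(x)-\eta$. The claim and Proposition 1 therefore prove the theorem. To prove the claim, put $g=\nabla f(x)$.

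*Case 1: $g^\top(z_S-x)\le0$ for some $S\in\mathcal F(x)$.* Move $z_S$ slightly toward $x^+$. The resulting point $z$ satisfies $g^\top(z-x)<0$ and $f(z)\le f(z_S)+\eta$. The observation gives (6) in one step.

*Case 2: $g^\top(z_S-x)>0$ for all $S\in\mathcal F(x)$.* Define the convex function $c(z)=g^\top(z-x)+\theta\|z-x\|$, where $\theta>0$ is so small that

$$
c(x^+)<0,\qquad g^\top(z_S-x)>\theta\|z_S-x\|\quad\text{for all }S\in\mathcal F(x).
$$

Among the minimizers of $f$ on $\mathcal X\cap\{c\le0\}$, let $y$ be one nearest to $x$. Then $f(y)\le f(x^+)<f(x)-\eta$, and $x\to y$ is regular.

Put $a=\nabla c(y)=g+\theta(y-x)/\|y-x\|$. Since $x^+$ is a Slater point, there is a $\lambda\ge0$ with $\lambda c(y)=0$ and

$$
(\nabla f(y)+\lambda a)^\top(z-y)\ge0\quad\text{for all }z\in\mathcal X. \tag{7}
$$

If $\lambda=0$, then $y$ is stationary. Otherwise $a^\top(y-x)=c(y)=0$. Let $S$ be the face that contains $y$ in its relative interior. Then $S\in\mathcal F(x)$, and (7) is an equality for $z\in S$. Hence

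$$
\nabla f(y)^\top(z_S-y)=-\lambda a^\top(z_S-x)\le-\lambda\big(g^\top(z_S-x)-\theta\|z_S-x\|\big)<0.
$$

The observation, applied at $y$, gives (6) after a second step. ∎

## Appendix D: Proof of Theorem 4

We build a long path whose local faces contain no point far ahead on the path. This is an analogue, for faces, of the error-checking paths on cube vertices introduced by Kautz [14]. We work on a box with unequal sides, since rescaling the coordinates preserves stationarity, (D1) and (D2).

**Step 1: The path.** List $\{0,1,2\}^n$ as $v_0,\dots,v_N$, with $N=3^n-1$, so that consecutive words differ in one coordinate. The reflected ternary Gray code does this. Put $v_t=v_0$ for $t<0$ and $v_t=v_N$ for $t>N$.

The *label* of a word $v$ consists of its number of entries equal to 1 and the eight sums $\sum_{k=1}^nk^qv(k)$, $q=0,\dots,7$. It can be written with $J=O(\log n)$ bits.

Two words that have the same label and differ in at most eight coordinates are equal. Indeed, the nonzero entries of their difference would solve a nonsingular homogeneous Vandermonde system.

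Let $\mathcal Z=[0,2]^n\times[0,1]^{3J}$. The point $z_t\in\mathcal Z$ consists of $v_t$ followed by three registers of $J$ bits. For each $t'\in\{t-2,t-1,t\}$, register number $t'\bmod3$ holds the label of $v_{t'}$.

Let $\ell_t(z)$ be the sum of the slacks of all bounds of $\mathcal Z$ that are active at each of $z_{t-1},z_t,z_{t+1}$. This function is affine and nonnegative on $\mathcal Z$. We claim that, for $0\le s,t\le N$,

$$
\ell_t(z_s)=0\quad\Longrightarrow\quad s\le t+2. \tag{8}
$$

Suppose that $\ell_t(z_s)=0$. One register holds the label of $v_{t-1}$ in all of $z_{t-1},z_t,z_{t+1}$, so it does in $z_s$ too. Thus $v_{s'}$ and $v_{t-1}$ have the same label for some $s'\in\{s-2,s-1,s\}$.

Consider the coordinates where $v_{t-1}$ equals 0 or 2. All but at most two of them are unchanged in $v_t$ and $v_{t+1}$, and hence have the same value in $v_s$. So $v_{s'}$ differs from $v_{t-1}$ in at most four of these coordinates. The two words have equally many entries 1, so they also differ in at most four of the other coordinates. Therefore $v_{s'}=v_{t-1}$. This forces $s'\le t$ and proves (8).

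**Step 2: The function.** Take a $C^\infty$ function $\chi$ that is positive on $(-1,1)$, vanishes elsewhere, and satisfies $\sum_{t\in\mathbb Z}\chi(\tau-t)=1$. On $[0,N]\times\mathcal Z$ define

$$
c(\tau)=\sum_t\chi(\tau-t)z_t,\qquad
\Psi(\tau,z)=\|z-c(\tau)\|^2+\sum_t\chi(\tau-t)\ell_t(z).
$$

Let $f=\Psi-\mu\tau$ with $\mu>0$, and let $x^0=(0,z_0)$.

If $|\tau-t|<1$, then $c(\tau)$ is a convex combination of $z_{t-1},z_t,z_{t+1}$, so $\ell_t(c(\tau))=0$. Consequently $\Psi\ge0$, with equality exactly when $z=c(\tau)$, and $\partial_\tau\Psi=0$ at those points. In particular $f(x^0)=0$.

Since $\Psi$ is strongly convex in $z$, a stationary point of $f$ must have $z=c(\tau)$. There $\partial_\tau f=-\mu$, so $\tau=N$. The global minimizer is thus the only stationary point.

**Step 3: No shortcuts.** We claim that, for small $\mu$, any feasible $x=(\tau,z)$ and $x'=(\tau',z')$ with

$$
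f(x)\le0,\qquad f(x')\le0,\qquad\nabla f(x)^\top(x'-x)\le0
$$

satisfy $\tau'\le\tau+3$. If not, let $\mu\to0$ and pass to a convergent subsequence of counterexamples. In the limit, $z=c(\tau)$, $z'=c(\tau')$, $\tau'\ge\tau+3$, and

$$
0\ge\nabla\Psi(x)^\top(x'-x)=\sum_t\chi(\tau-t)\ell_t(z')=\sum_{t,s}\chi(\tau-t)\chi(\tau'-s)\ell_t(z_s).
$$

All terms are nonnegative, so $\ell_t(z_s)=0$ for $t=\lfloor\tau\rfloor$ and $s=\lceil\tau'\rceil$. By (8), $\tau'\le\tau+2$, a contradiction.

Fix such a $\mu$. Every sequence satisfying (D1)–(D2) has $\tau^t\le3t$. For $t<3^{n-1}$ it therefore stays in the compact set $\{\tau\le N-2\}$, on which $e$ exceeds some $\varepsilon>0$.

Given $K$, choose the largest $n$ with $n+3J+1\le K$. Add any missing coordinates to $\mathcal Z$, with range $[0,1]$ and value 0 in every $z_t$. Then $n=K-O(\log K)$, which proves the theorem. ∎

## Appendix E: Proof of Proposition 6

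For $s\in[0,6]$ and $\xi\ge0$, direct calculation gives

$$
-5\le\kappa'(s)<0,\quad\kappa(0)\le22,\quad\kappa(5)\ge1.9,\quad\kappa(6)=-2,\quad0\le h'(\xi)\le2\xi. \tag{9}
$$

**(i) Uniqueness.** The partial derivatives have the form

$$
\frac{\partial F}{\partial x_{i,j}}=20V_j(x_i)+u_i+b_{i,j}+\omega_{i,j},\qquad V_j(y)=\sum_{l<j}(1-y_l)-\sum_{l>j}y_l.
$$

The other terms are as follows:

- $u_1=-\delta_1+\xi\kappa'(s_1)\le-\delta_1$, and $u_i=(A-B+\delta_iC)(x_{i-1})$ for $i\ge2$;
- $b_i=(-s_{i+1},\,0,\,6-s_{i+1},\,s_{i+1}-6,\,0,\,s_{i+1})$ for $i<m$, and $b_m=0$;
- $|\omega_{i,j}|\le12\delta_{i+1}+\delta_m/4<\delta_i/2$.

Fix a stationary point and write $y=x_i$. The derivative in coordinate $j$ is nonnegative if $y_j<1$ and nonpositive if $y_j>0$. If $j<k$, $y_j<1$ and $y_k>0$, subtracting the two conditions gives

$$
20\big[(1-y_j)+y_k+(k-j-1)\big]=20\big(V_k(y)-V_j(y)\big)\le13.
$$

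Hence

$$
j<k,\ \ y_j<1,\ \ y_k>0\quad\Longrightarrow\quad k=j+1\ \text{ and }\ y_k<y_j. \tag{10}
$$

We prove by downward induction on $i$ that

$$
u_i\ge\delta_i\ \Rightarrow\ s_i=0,\qquad u_i\le-\delta_i\ \Rightarrow\ s_i=6. \tag{11}
$$

Suppose first that $u_i\ge\delta_i$ and $s_i>0$. Let $k$ be the last index with $y_k>0$. Then $V_k(y)\ge0$, so stationarity requires $b_{i,k}<0$. Thus $i<m$ and one of two cases occurs.

- $k=1$ and $s_{i+1}>0$. Here $A\ge0$, $B=0$ and $C=1$, so $u_{i+1}\ge\delta_{i+1}$.
- $k=4$ and $s_{i+1}<6$. By (10), $y_1=y_2=1$ and $y_3\ge y_4$. So $A=0$, $B\ge0$, $C=-1$ and $u_{i+1}\le-\delta_{i+1}$.

Both cases contradict (11) for $i+1$.

Suppose next that $u_i\le-\delta_i$ and $s_i<6$. Let $j$ be the first index with $y_j<1$. Then $V_j(y)\le0$, so $b_{i,j}>0$. Again $i<m$, and there are two cases.

- $j=6$ and $s_{i+1}>0$. Here $A\ge0$, $B=0$ and $C=1$.
- $j=3$ and $s_{i+1}<6$. By (10), $y_5=y_6=0$ and $y_3\ge y_4$. So $A=0$, $B\ge0$ and $C=-1$.

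These give the same contradictions, and (11) follows.

Now $u_1\le-\delta_1$ gives $s_1=6$. If a block consists only of zeros or only of ones, then $A=C=1$ and $B=0$. So (11) gives $s_2=\dots=s_m=0$ in turn. Finally $\partial_\xi F<0$ by (9), so $\xi=M^2$. There is thus at most one stationary point, and the global minimizer is one.

**(ii) Step 1: Legal vertices.** The function $G$ is affine in each coordinate and takes integer values at the vertices of the cube. Since $B(y)\ge y_3(1-y_4)-V(y)$,

$$
G(x)\ge14\sum_iV(x_i)+\sum_{i\ge2}\big[A(x_{i-1})s_i+x_{i-1,3}(1-x_{i-1,4})(6-s_i)\big]\ge0.
$$

Call a vertex *legal* if $G$ vanishes there. At a legal vertex, every block has the form $(1,\dots,1,0,\dots,0)$, and

$$
s_{i-1}\in\{0,6\}\ \Rightarrow\ s_i=0,\qquad s_{i-1}=3\ \Rightarrow\ s_i=6. \tag{12}
$$

**Step 2: Rounding.** Let $\hat x$ be the vertex nearest to $x$, with ties rounded down. Let $U$ be a random vertex with independent coordinates and mean $x$. Then $U=\hat x$ with probability at least $2^{-n}$, so

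$$
G(x)=\mathbb E\,G(U)\ge2^{-n}G(\hat x). \tag{13}
$$

For vertices $v,v'$ put $W(v,v')=\sum_{k:v_k\ne v'_k}G(v^{(k)})$, where $v^{(k)}$ is $v$ with coordinate $k$ flipped. This is a nonnegative integer, and

$$
\nabla G(v)^\top(v'-v)=\sum_{k:v_k\ne v'_k}\big(G(v^{(k)})-G(v)\big)\ge W(v,v')-nG(v).
$$

Take expectations over two independent random vertices of the above kind, with means $x$ and $x'$. Since $\partial_kG$ is affine and does not depend on coordinate $k$, we obtain

$$
\nabla G(x)^\top(x'-x)+nG(x)\ge4^{-n}W(\hat x,\hat x'). \tag{14}
$$

**Step 3: One iteration.** Let $(x,\xi)$ be an iterate with

$$
s_1\le5,\qquad\xi\le1/4, \tag{15}
$$

and let $(x',\xi')$ be the next iterate. The function $D+E$ vanishes at the origin, and all its partial derivatives are at most $\delta$ in absolute value. Condition (D2) says $F(x,\xi)\le0$, so (9) gives

$$
G(x)+\xi\le n\delta<2^{-n}.
$$

By (13), $\hat x$ is legal.

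By (9) and (15), $1\le\partial_\xi F\le23$ at $(x,\xi)$. Also $|\xi\kappa'(s_1)(s_1'-s_1)|\le30\xi$. Hence (D1) implies

$$
\nabla G(x)^\top(x'-x)+\xi'\le n\delta+53\xi\le54n\delta.
$$

With (14) and $n\ge12$, this yields

$$
4^{-n}W(\hat x,\hat x')+\xi'\le n(n+54)\delta<4^{-n}.
$$

Thus $\xi'<1/4$ and $W(\hat x,\hat x')=0$. The latter means that each coordinate in which $\hat x'$ differs from $\hat x$ gives a legal vertex when flipped alone.

In a block of $\hat x$ with $s$ ones, only positions $s$ and $s+1$ can have this property. So each rounded block sum changes by at most one. Moreover, if the first block of $\hat x$ has at most two ones, then $x'_{1,4},x'_{1,5},x'_{1,6}\le1/2$, and (15) holds for the next iterate.

**Step 4: Counting.** Let $\hat s_i^t$ be the block sums of $\hat x^t$. Let $T$ be the first time at which $\hat s_1^t=3$, or $T=\infty$ if there is none. By induction using Step 3, up to and including time $T$ condition (15) holds, the rounded iterates are legal, and their block sums change by at most one per iteration. It remains to bound a finite $T$ from below.

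Call a passage from 0 to 6, or from 6 to 0, a *sweep*. By (12), $\hat s_2$ makes a sweep during $[0,T]$. During any sweep, $\hat s_i$ takes the value 3. By (12), $\hat s_{i+1}$ then goes from 0 to 6 and back to 0 within that sweep.

Therefore $\hat s_m$ makes at least $2^{m-2}$ sweeps in nonoverlapping time intervals. Each takes at least six iterations, so $T\ge6\cdot2^{m-2}$. ∎

## Appendix F: Proof of Theorem 5

Users $1,\dots,n$ have powers $p_k=1-x_k\in[0,1]$, where the coordinates of $x$ are now numbered consecutively. User $n+1$ has power $\xi\in[0,M^2]$. Users $n+2$ and $n+3$ have power fixed at 1. The initial point corresponds to $(x,\xi)=(0,0)$. All constants implied by $O(\cdot)$ are absolute.

**Step 1: A sum of ratios.** As a function of $p=(p_1,\dots,p_n)$, write

$$
-(G+D)=\text{const}+q^\top p+p^\top Qp.
$$

Here $Q$ is symmetric, $|Q_{kj}|\le10$ and $q_k=O(1)$. Put $S=\sum_{k\le n}p_k$ and $I_k=\sum_{j\le n}(16-Q_{kj})p_j$, and define

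$$
R_0=\sum_{k=1}^n\frac{(M+q_k)p_k}{1+I_k/M}+\frac{M^2/16}{1+16S/M},\qquad
R_1=\frac{(M+2)\xi}{1+4(6-s_1)/M}+\frac{M^2}{1+\xi/M}.
$$

Note that $6-s_1$ is the total power of the first six users. Division with remainder gives the identities

$$
\begin{aligned}
R_0&=\frac{M^2}{16}+q^\top p+p^\top Qp+\sum_{k=1}^n\frac{p_kI_k(I_k-q_k)}{M+I_k}-\frac{256S^3}{M+16S},\\
R_1&=M^2-\xi\kappa(s_1)+h(\xi).
\end{aligned}
$$

The last two terms of $R_0$ have partial derivatives of size $O(n^3/M)$. Take $M=2^{c_1n}$ with a sufficiently large absolute integer $c_1$. Then these terms contribute at most $\delta_m/8$ to each partial derivative.

For this $M$, the sum $R=R_0+R_1$ has the form

$$
R=\sum_{k=1}^K\frac{a_kp_k}{1+\sum_{j=1}^K\beta_{kj}p_j},\qquad0<a_k\le M^2,\quad0\le\beta_{kj}\le1.
$$

**Step 2: The network.** For $\nu\in(0,1]$ set

$$
\sigma_k^2=1,\quad w_{kk}=\nu a_k,\quad w_{kj}=\beta_{kj}+\nu\ \ (j\ne k),\quad\phi_k=\beta_{kk}+\nu,\quad P_c=1/\nu.
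$$

All these constants are positive. With $\zeta_k=a_kp_k/\big(1+\sum_j(\beta_{kj}+\nu)p_j\big)$, we have

$$
\nu^{-2}\,\mathrm{EE}=\frac1{1+\nu\sum_kp_k}\sum_{k=1}^K\int_0^1\frac{\zeta_k}{1+\theta\nu\zeta_k}\,d\theta.
$$

The right side equals $R$ at $\nu=0$. All its denominators are at least 1, and $K$, $a_k$ and $p_k$ are at most $M^2$. Its derivatives of order at most two, with respect to $\nu\in[0,1]$ and the powers, are therefore bounded by $M^{O(1)}$.

Take $\nu=M^{-c_2}$ with a sufficiently large absolute integer $c_2$. Then $\nu^{-2}\mathrm{EE}-R$ and its first derivatives in the powers are at most $\delta_m/8$ in absolute value. All data have $O(K)$ bits, which gives (i).

**Step 3: Conclusion.** By Steps 1 and 2, the function $F=\nu^{-2}(\mathrm{EE}(p^0)-\mathrm{EE})$ has the form (5), with $E(0,0)=0$ and $\|\nabla E\|_\infty\le\delta_m/4$. Proposition 6(i) gives (ii).

Since $2^{K/6}=\sqrt2\cdot2^m\le6\cdot2^{m-2}$, Proposition 6(ii) gives $\xi^t\le1/4$ for $t\le2^{K/6}$. At such points,

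$$
\nu^{-2}\,\mathrm{EE}\le\tfrac{17}{16}M^2+O(nM)\le2M^2.
$$

At a point with $s_1=6$ and $\xi=M^2$, we have $\nu^{-2}\mathrm{EE}\ge(M+2)M^2-1\ge M^3$. Hence $\mathrm{EE}(p^t)/\mathrm{EE}(p^\star)\le2/M\le2^{-K}$, which proves (iii). ∎

## References

[1] Y. Yang and M. Pesavento, "A unified successive pseudo-convex approximation framework," arXiv:1506.04972, 2015.

[2] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] M. Razaviyayn, M. Hong, Z.-Q. Luo, and J.-S. Pang, "Parallel successive convex approximation for nonsmooth nonconvex optimization," arXiv:1406.3665, 2014.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," arXiv:1710.11606, 2017.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, vol. 20, 2010.

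[6] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

[7] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," arXiv:2311.13738, 2023.

[8] Y. Disser and N. Mosis, "An unconditional lower bound for the active-set method on the hypercube," arXiv:2502.18019, 2025.

[9] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming," arXiv:2507.16648.

[10] B. Monien and T. Tscheuschner, "On the power of nodes of degree four in the local max-cut problem," in *Proc. CIAC*, 2010.

[11] L. Michel and A. Scott, "Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut," arXiv:2310.19594.

[12] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, 1974.

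[13] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

[14] W. H. Kautz, "Unit-distance error-checking codes," *IRE Trans. Electron. Comput.*, vol. EC-7, 1958.
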